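# Optimality of the Affine Intensity Policy for Attaining an Arrival Count: A Short Proof by Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intensity of a simple point process is to be controlled between two positive constants so as to maximize the probability of an exact arrival count at a deadline. Defourny's solution is a policy whose switching times are affine in the count. We give a short, self-contained proof of its optimality, for every target and horizon. The value function is written as an explicit integral, and reversing time gives a second expression for it. Differentiating each expression once yields both the Hamilton-Jacobi-Bellman equation and the switching line.

*Keywords:* Point processes, Intensity control, Affine policies, Time reversal

## 1. Introduction

A controller observes a stream of arrivals and adjusts its rate, with the aim of having exactly $C$ arrivals at a deadline $T$. Let $S_u$ be the number of arrivals in $(0,u]$. The problem is

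$$V=\sup_{\lambda}\ \mathbb P[S_T=C],\qquad \lambda_u\in[a,b],\qquad 0<a<b<\infty. \tag{1}$$

A control is admissible if $S$ is a simple point process with predictable intensity $\lambda_u\in[a,b]$ with respect to some filtration. Controls may therefore be randomized or depend on the whole history.

The bang-bang nature of the solution and the dynamic programming equations go back to Brémaud [1, 2]. Defourny [3, Proposition 4], who writes $\lambda_a,\lambda_b$ for $a,b$, identified the optimal policy. With $t$ the time-to-go and $k$ the count-to-go, it is

$$\lambda^*(t,k)=\begin{cases}a&\text{if } t>k\theta,\\ b&\text{if } t\le k\theta,\end{cases}\qquad\qquad \theta=\frac{\log(b/a)}{b-a}. \tag{2}$$

The argument in [3] is the only earlier one known to us. It first shows that the value function is unimodal in the state and in time, and that the switching times are ordered. It then solves the differential equations for three states and continues by induction over the states. The inductive step rests on a formula for a product of matrix exponentials [3, Eq. (12)]. That formula is inferred from symbolic computations in small cases, and no derivation for general $k$ is given.

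The proof below uses no induction, matrix exponentials or preliminary structure theory, and solves no differential equation. We exhibit a candidate value function $v_k(t)$ that has one expression in terms of the rate $a$ and another in terms of the rate $b$. For $k\ge1$ and $t>0$, differentiating them gives

$$\begin{aligned}
v_k'&\ge a\,(v_{k-1}-v_k),&&\text{with equality exactly when } t\ge k\theta,\\
v_k'&\ge b\,(v_{k-1}-v_k),&&\text{with equality exactly when } t\le k\theta.
\end{aligned}$$

These are the optimality conditions for (2).

The tools are classical. The verification argument is the standard one for intensity control [2, Chapter VII]. The passage between the two expressions combines time reversal with an exponential change of measure, both familiar from the fluctuation theory of random walks [4, Chapter XII]. Our integrals involve running maxima of an uncontrolled process, and a link of this kind is known for Brownian motion with bang-bang drift [5]. The transition density of that diffusion is computed in [6], and its extremal property among bounded drifts is shown in [7]. We have not seen the representation (7) for problem (1) before. No result of [3–7] is used in the proof.

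Section 2 reduces optimality to a differential equation, and Section 3 constructs its solution. Section 4 deduces the optimal policy and its value. Section 5 works through the smallest case, and Section 6 interprets the argument.

## 2. Optimality conditions

Let $K_u=C-S_u$ be the count-to-go at time $u$. The only probabilistic fact we need is the defining property of an intensity [2, Chapter II]: for every bounded predictable process $H$,

$$\mathbb E\int_{(0,T]} H_u\,dS_u=\mathbb E\int_0^T H_u\lambda_u\,du. \tag{3}$$

**Proposition 1.** *Let $v_k$, $k\in\mathbb Z$, be continuously differentiable functions on $[0,\infty)$, with $v_k\equiv0$ for $k<0$, $v_0(0)=1$, and $v_k(0)=0$ for $k\ge1$. Set $d_k=v_{k-1}-v_k$. Under any admissible control,*

$$\mathbb P[S_T=C]=v_C(T)-\mathbb E\int_0^T\big[v'_{K_u}(T-u)-\lambda_u\,d_{K_u}(T-u)\big]\,du. \tag{4}$$

*Proof.* The process $v_{K_u}(T-u)$ starts at $v_C(T)$ and ends at $1_{\{S_T=C\}}$. Between arrivals, its derivative is $-v'_{K_u}(T-u)$. At an arrival, it jumps by $H_u=d_{K_{u-}}(T-u)$, which is bounded and predictable. Add up these changes, take expectations, and apply (3), noting that $K_{u-}=K_u$ for almost every $u$. $\square$

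It remains to find such functions satisfying the Hamilton-Jacobi-Bellman equation, with the maximum attained by (2):

$$v_k'(t)=\max_{\lambda\in[a,b]}\lambda\,d_k(t)=\lambda^*(t,k)\,d_k(t),\qquad t>0. \tag{5}$$

## 3. Time-reversal properties

Set $\delta=b-a$. The definition of $\theta$ says that $ae^{\delta\theta}=b$, and hence

$$a^ke^{-at}\,e^{\delta(k\theta-t)}=b^ke^{-bt}. \tag{6}$$

For $k\ge0$ and $t\ge0$, consider the set of possible arrival times

$$\Delta_k(t)=\{s\in\mathbb R^k:\ 0\le s_1\le\dots\le s_k\le t\},$$

where $\Delta_0(t)$ is a single point of mass 1. With the conventions $s_0=0$ and $s_{k+1}=t$, let

$$f_k(s)=\max_{0\le j\le k}\,(j\theta-s_j),\qquad g_k(s,t)=\max_{0\le j\le k}\,(s_{j+1}-j\theta).$$

Taking $j=0$ shows that $f_k\ge0$ and $g_k\ge s_1$. We set $v_k\equiv0$ for $k<0$, and for $k\ge0$ we define $v_k$ by either of the following expressions.

**Proposition 2.** *For all $k\ge0$ and $t\ge0$,*

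$$v_k(t):=a^ke^{-at}\int_{\Delta_k(t)}e^{\delta f_k(s)}\,ds\;=\;b^ke^{-bt}\int_{\Delta_k(t)}e^{\delta g_k(s,t)}\,ds. \tag{7}$$

*Proof.* The time reversal $\tilde s_j=t-s_{k+1-j}$ maps $\Delta_k(t)$ onto itself and preserves volume. Substituting $i=k-j$,

$$f_k(\tilde s)=\max_{0\le i\le k}\big((k-i)\theta-t+s_{i+1}\big)=k\theta-t+g_k(s,t).$$

The claim follows from (6). $\square$

**Proposition 3.** *The functions $v_k$ satisfy the hypotheses of Proposition 1 and equation (5). For $k\ge0$ and $t>0$, the difference $d_k(t)$ is positive, zero or negative according as $t<k\theta$, $t=k\theta$ or $t>k\theta$.*

*Proof.* The initial values are read from (7). The cases $k\le0$ are immediate, since $v_0(t)=e^{-at}$. Let $k\ge1$.

(i) *Differentiate the first expression.* Its integrand does not depend on $t$, so the derivative of the integral is the integral over the face $s_k=t$. This face is a copy of $\Delta_{k-1}(t)$, on which $f_k=\max\{f_{k-1},\,k\theta-t\}$. The face integral is continuous in $t$, so $v_k$ is continuously differentiable. Using $\max\{x,y\}=x+(y-x)^+$, we get

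$$v_k'=a\,d_k+\alpha_k,\qquad \alpha_k(t)=a^ke^{-at}\int_{\Delta_{k-1}(t)}\big(e^{\delta(k\theta-t)}-e^{\delta f_{k-1}(s)}\big)^+ds. \tag{8}$$

If $t\ge k\theta$, then $\alpha_k(t)=0$, because $f_{k-1}\ge0$. If $0<t<k\theta$, then $\alpha_k(t)>0$, because the integrand is continuous and is positive at the vertex $s=(t,\dots,t)$, where $f_{k-1}=((k-1)\theta-t)^+<k\theta-t$.

(ii) *Differentiate the second expression.* By (i), it suffices to compute the right derivative. On the face $s_k=t$ we have $g_k=g_{k-1}$, since the last term $t-k\theta$ of the maximum is smaller than the preceding term $t-(k-1)\theta$. The face therefore contributes $bv_{k-1}$, and the factor $e^{-bt}$ contributes $-bv_k$.

This time the integrand also depends on $t$, through that last term only. For fixed $s$, the function $g_k(s,\cdot)$ is 1-Lipschitz. Its right derivative at $t$ is 1 if $s$ belongs to

$$B_k(t)=\{s\in\Delta_k(t):\ g_k(s,t)=t-k\theta\},$$

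and is 0 otherwise. By dominated convergence and (6),

$$v_k'=b\,d_k+\beta_k,\qquad \beta_k(t)=\delta\,a^ke^{-at}\operatorname{vol}B_k(t). \tag{9}$$

If $t\le k\theta$, then $\beta_k(t)=0$, because $g_k\ge s_1>0$ almost everywhere. If $t>k\theta$, then $\beta_k(t)>0$, because $B_k(t)$ contains $\Delta_k(t-k\theta)$.

(iii) *Compare.* Equations (8) and (9) give $\delta\,d_k=\alpha_k-\beta_k$, which has the stated sign. For $0<t\le k\theta$ we have $v_k'=b\,d_k$ with $d_k\ge0$, and for $t>k\theta$ we have $v_k'=a\,d_k$ with $d_k<0$. This is (5). $\square$

## 4. Optimal intensity policy

The main theorem of [3] now follows, together with uniqueness and a formula for the value at every state and time.

**Proposition 4.** *Let $0<a<b<\infty$, $T>0$ and $C\in\{0,1,2,\dots\}$. The policy*

$$\lambda_u=\begin{cases}a&\text{if } u<T-(C-S_{u-})\theta,\\ b&\text{if } u\ge T-(C-S_{u-})\theta\end{cases} \tag{10}$$

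*is optimal for (1) among all admissible controls. An admissible control is optimal if and only if it satisfies (10) almost everywhere, for $du\otimes d\mathbb P$, on $\{S_u\le C\}$.*

*With count-to-go $k\ge0$ and time-to-go $t>0$, the optimal probability is $v_k(t)$. The maximizer in (5) is $b$ alone if $t<k\theta$, and $a$ alone if $t>k\theta$. On the line $t=k\theta$, every intensity is a maximizer.*

*Proof.* The rule (10) defines a pure birth process with bounded rates, so it is admissible. By Proposition 3, identity (4) reads

$$\mathbb P[S_T=C]=v_C(T)-\mathbb E\int_0^T\big|\lambda^*(T-u,K_u)-\lambda_u\big|\;\big|d_{K_u}(T-u)\big|\,du.$$

Thus no control achieves more than $v_C(T)$, and (10) achieves it. The factor $d_{K_u}(T-u)$ vanishes when $S_u>C$. When $S_u\le C$, it is nonzero except at finitely many times. This characterizes the optimal controls. Since $C$ and $T$ are arbitrary, $v_k(t)$ is the value function. The description of the maximizers follows from the sign of $d_k(t)$. $\square$

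This completes the proof of the main theorem. The unimodality properties that precede it in [3] are now consequences. By Proposition 3, $v_k(t)$ is unimodal in $t$ with its peak at $k\theta$, and unimodal in $k$ with a peak at $\lfloor t/\theta\rfloor$. The closed form of [3, Eq. (14)] follows as well.

**Proposition 5.** *Let $p_j(t)=e^{-at}(at)^j/j!$. For $k\ge0$ and $t\ge k\theta$,*

$$v_k(t)=p_k(t)+(1-a\theta)\sum_{j=0}^{k-1}p_j(t). \tag{11}$$

*Proof.* Call the right-hand side $w_k(t)$, so that $w_0=v_0$. Let $k\ge1$. From $p_j'=a(p_{j-1}-p_j)$, with $p_{-1}=0$, we get $w_k'=a(w_{k-1}-w_k)$. Moreover, $w_k-w_{k-1}=p_k-a\theta p_{k-1}$ vanishes at $t=k\theta$. By Proposition 3, the functions $v_k$ satisfy the same equations on $[k\theta,\infty)$, with the same conditions at $k\theta$. Induction on $k$ gives $v_k=w_k$ on that interval. $\square$

For $t>0$, the right-hand side of (11) equals $\sum_{j=0}^k(1-j\theta/t)\,p_j(t)$. At integer multiples of $\theta$, this proves the formula [3, Eq. (12)] on which the original induction rests.

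## 5. Illustration

For $k=1$, the two expressions in (7) are

$$v_1(t)=ae^{-at}\int_0^te^{\delta\max\{0,\,\theta-s\}}\,ds=be^{-bt}\int_0^te^{\delta\max\{s,\,t-\theta\}}\,ds,$$

and the substitution $s\mapsto t-s$ exchanges them. The remainders in (8) and (9) are

$$\alpha_1(t)=\big(be^{-bt}-ae^{-at}\big)^+,\qquad \beta_1(t)=\delta\,ae^{-at}\,(t-\theta)^+.$$

By (4), these are the rates at which success probability is lost by using $a$ and $b$, respectively, when one arrival is missing. The first is positive only for $t<\theta$, and the second only for $t>\theta$.

## 6. Discussion

Let $N$ be a Poisson process of constant rate $\lambda$ under $\mathbb E_\lambda$. On the event $\{N_t=k\}$, its arrival times have density $\lambda^ke^{-\lambda t}$ on $\Delta_k(t)$. Hence (7) says that

$$v_k(t)=\mathbb E_a\Big[e^{\delta\sup_{u\le t}(\theta N_u-u)};\ N_t=k\Big]=\mathbb E_b\Big[e^{\delta\sup_{u\le t}(u-\theta N_u)};\ N_t=k\Big].$$

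Without the exponential weights, these would be Poisson probabilities, solving $v_k'=a\,d_k$ and $v_k'=b\,d_k$ respectively. A running supremum can only grow, so each weight turns the corresponding equation into an inequality. The first weight can grow only when $\theta N_t-t$ is nonnegative, and the second only when it is nonpositive. One of the two inequalities is therefore an equality on each side of the line $t=k\theta$, which explains why the switching times are affine.

The particular value of $\theta$ enters only through (6). That identity also gives a simple reading of the optimal policy: at each moment, use whichever of the two extreme rates would be more likely to meet the target if it were kept until the deadline.

We do not address the two conjectures in [3], on log-concavity in time and on interval targets.
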